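# Matching Bounds for Retraction-Based Catalyst Acceleration on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case error of the acceleration algorithm $\mathcal A_2$ of Lin, Saparbayeva, Zhang and Dunson (2020) in terms of the constants in their analysis. Suppose that the inverse retractions are bi-Lipschitz and the squared retraction distance is locally strongly convex, with constants within a small $\delta$ of their Euclidean values. Suppose also that the iterates stay well inside the region where this holds. The known $O(1/N^2)$ rate requires strong convexity of order $\kappa\delta$, where $\kappa$ is the regularization parameter. We show that order $\kappa\delta^2\log^2(1/\delta)$ is sufficient and that no smaller order is. For retraction-convex objectives, the worst-case error after $N$ iterations from initial distance $d_0$ is
$$\Theta\Big(\kappa d_0^2\big(N^{-2}+\delta^4\log^4(1/\delta)\big)\Big),$$
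which does not tend to zero. The lower bounds concern this algorithm only. They use a smooth retraction on a Euclidean space, with the retraction, the objective and the dimension depending on $N$ and $\delta$.

## 1 Introduction

Algorithms on manifolds often replace the exponential map by a cheaper retraction. For an accelerated method this raises a difficulty. Its momentum is read in a new tangent space at every iteration, and small discrepancies between these spaces can accumulate.

Lin et al. (2020) describe the geometry by three constants $K_1,K_2,R_1$, all equal to one in the Euclidean case. They prove an $O(1/N^2)$ rate for their algorithm $\mathcal A_2$ when the strong convexity parameter of the objective satisfies
$$\mu\ \ge\ \kappa\,(K_1^4K_2^4-R_1).$$
If $\delta$ is the largest deviation of the three constants from one, and $\delta$ is small, this asks for $\mu$ of order $\kappa\delta$. Their abstract announces acceleration for convex objectives in general, so it is natural to ask how far the condition can be weakened.

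We answer this question up to absolute constants, for small $\delta$ and under the assumptions of Section 3. Throughout,
$$\omega=\delta\log(e/\delta).$$
The weakest condition that guarantees the accelerated rate in every dimension is $\mu\gtrsim\kappa\omega^2$. Without it, $\mathcal A_2$ still accelerates for about $\omega^{-2}$ iterations. It can then stall at an error of order $\kappa d_0^2\omega^4$ until an iteration of order $\kappa/\mu$. When $\mu=0$, the stall can last for any prescribed number of iterations. This happens even if all subproblems are solved exactly and the objective decreases at every step.

Both bounds rest on one geometric fact. A change of coordinates that alters lengths by a factor $1+\delta$ can rotate a short vector relative to a long one by $\delta$ times the logarithm of their length ratio, and by no more than this order. The upper bound limits the effect of this rotation on the momentum update. The lower bound uses the rotation to cancel the damping in Nesterov's scheme.

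Section 2 reviews earlier work, and Section 3 states the assumptions and results. Section 4 builds the worst-case example. The longer proofs are in the Appendix.

## 2 Related work

Güler (1992) accelerates the Euclidean proximal point method. Lin, Mairal and Harchaoui (2018) and Paquette et al. (2018) develop the Catalyst schemes on which $\mathcal A_2$ is based. We use their potential function. We also use their device of absorbing a relative error by completing a square, which Lin et al. (2020) apply to the error of the inner solver. We show that the geometric error can be absorbed in the same way.

Zhang and Sra (2018) and Ahn and Sra (2020) analyze methods based on the exponential map and tuned to the condition number $L/\mu$. There too, a change of tangent space costs a factor $1+O(\delta)$ per iteration, so full acceleration is obtained when $\mu/L\gtrsim\delta^2$. Our cost is $1+O(\omega^2)$, and the corresponding condition for $\mathcal A_2$ with restarts is $\mu/\kappa\gtrsim\omega^4$.

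Kim and Yang (2022), Martínez-Rubio and Pokutta (2023) and Zhou (2026) accelerate geodesically convex problems with other algorithms, using the exponential map and curvature bounds. Natu et al. (2023) study how curvature affects the required damping. For general retractions, Huang and Wei (2022) prove an $O(1/N)$ rate and Han et al. (2023) obtain asymptotic acceleration.

Hamilton and Moitra (2021), Criscitiello and Boumal (2022), Criscitiello (2026) and Wu et al. (2026) prove oracle lower bounds caused by negative curvature. Our lower bound is for one algorithm, and it holds in flat space at arbitrarily small distortion.

The logarithmic rotation of near-isometries, and the spiral that attains it, go back to John (1961). We prove the dimension-free forms that we need. Our objective is obtained by prescribing a trajectory and interpolating a convex function along it, as in Taylor et al. (2017) and Goujaud et al. (2023). The choice of trajectory is guided by the relation between damping and decay in Attouch et al. (2019).

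## 3 Sharp rates for acceleration on manifolds

### 3.1 Distortion of a retraction mapping

Let $\mathcal R$ be a retraction on a finite-dimensional Riemannian manifold $\mathcal M$, and let $D\subset\mathcal M$ be open. For every $\theta\in D$, assume that $\mathcal R_\theta$ maps a neighborhood $U_\theta$ of $0\in T_\theta\mathcal M$ diffeomorphically onto $D$. Put $d_{\mathcal R}(\theta,\vartheta)=\|\mathcal R_\theta^{-1}\vartheta\|$. Gradients of $d_{\mathcal R}^2$ are taken in the first argument. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** The retraction has *distortion at most $\delta$ with radius $r\in(0,\infty]$* if there are $K_1,K_2\in[1,1+\delta]$ and $R_1\in[1-\delta,1]$ with the following properties. For all points of $D$,
$$\frac1{K_1}d_{\mathcal R}(\vartheta_1,\vartheta_2)\le\|\mathcal R_\theta^{-1}\vartheta_1-\mathcal R_\theta^{-1}\vartheta_2\|\le K_2\,d_{\mathcal R}(\vartheta_1,\vartheta_2).\tag{1}$$
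Whenever $d_{\mathcal R}(\theta_1,\vartheta)\le r$, every $\theta_2\in D$ satisfies
$$d_{\mathcal R}^2(\theta_2,\vartheta)\ge d_{\mathcal R}^2(\theta_1,\vartheta)+\langle\nabla d_{\mathcal R}^2(\theta_1,\vartheta),\mathcal R_{\theta_1}^{-1}\theta_2\rangle+R_1d_{\mathcal R}^2(\theta_1,\theta_2).\tag{2}$$

**Definition 2.** Let $\mu\ge0$. A function $f:D\to\mathbb R$ with minimizer $\theta^*$ is *$\mu$-convex* if
$$f(\theta_2)\ge f(\theta_1)+\langle v,\mathcal R_{\theta_1}^{-1}\theta_2\rangle+\frac\mu2d_{\mathcal R}^2(\theta_1,\theta_2)\tag{3}$$
for all $\theta_1,\theta_2\in D$ and all $v$ in the Fréchet subdifferential $\partial f(\theta_1)$, and if
$$f\big(\mathcal R_\theta(\alpha\mathcal R_\theta^{-1}\theta^*)\big)\le(1-\alpha)f(\theta)+\alpha f(\theta^*)\tag{4}$$
whenever $\alpha\in[0,1]$ and the retracted vector lies in $U_\theta$.

These are the inequalities used by Lin et al. (2020). They state (2) locally around $\vartheta$ and apply it at the solution of each subproblem. They take (3) as the definition of strong convexity, and they use (4) in their proof.

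For $s,t>0$ define
$$\Omega(s,t)=st\,\big(1+|\log(s/t)|\big),$$
and put $\Omega=0$ if $st=0$. This function is nondecreasing in each variable and homogeneous of degree two.

**Lemma 1.** Let $\Psi:U\to E'$ map a subset $U$ of a Euclidean space into another Euclidean space, with $\Psi(0)=0$ and
$$\big|\|\Psi u-\Psi v\|-\|u-v\|\big|\le\epsilon\|u-v\|,\qquad\epsilon\le\tfrac12 .$$
Suppose that $U$ and $\Psi(U)$ both contain the closed ball of radius $R$ about the origin. Then for $\|u\|,\|v\|\le R$,
$$|\langle\Psi u,\Psi v\rangle-\langle u,v\rangle|\le C\epsilon\,\Omega(\|u\|,\|v\|).$$

*Proof.* By polarization, all $u,v\in U$ satisfy
$$|\langle\Psi u,\Psi v\rangle-\langle u,v\rangle|\le C\epsilon(\|u\|^2+\|v\|^2).\tag{5}$$
Let $2\|u\|\le R$. Every $q\in E'$ with $\|q\|=\|u\|$ is the image of a vector of norm at most $2\|u\|$. Two applications of (5) give $|\langle q,\Psi(2u)-2\Psi u\rangle|\le C\epsilon\|u\|^2$. Hence $\|\Psi(2u)-2\Psi u\|\le C\epsilon\|u\|$.

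Now let $0<\|u\|\le\|v\|\le R$, and let $j$ be the largest integer with $2^j\|u\|\le\|v\|$. Telescoping gives $\|2^{-j}\Psi(2^ju)-\Psi u\|\le Cj\epsilon\|u\|$. Apply (5) to $2^ju$ and $v$, and divide by $2^j$. ∎

The next lemma shows that the logarithm does occur.

**Lemma 2.** Let $\epsilon$ be smaller than an absolute constant. Let $u,u'\in\mathbb R^n$ be nonzero, $n\ge2$, and let $L=\log(R/\|u\|)\ge1$. Suppose that
$$\big|\log(\|u'\|/\|u\|)\big|\le\epsilon,\qquad\angle(u,u')\le\epsilon L.$$
Then there is a smooth family $(\Phi_s)_{s\in[0,1]}$ of $(1+C\epsilon)$-bi-Lipschitz diffeomorphisms of $\mathbb R^n$ with $\Phi_0=\mathrm{id}$ and $\Phi_1u=u'$. Each $\Phi_s$ fixes the origin and all $q$ with $\|q\|\ge R$, and moves no point by more than $C\epsilon R$.

*Proof.* Let $J$ generate the unit-speed rotation from $u$ towards $u'$ in a plane containing both. Put $H=\log(\|u'\|/\|u\|)I+\angle(u,u')J$, so that $e^Hu=u'$ and $\|H\|\le2\epsilon L$. Choose a smooth $\nu$ with $\nu=0$ on $(-\infty,0]$, $\nu=1$ on $[1,\infty)$ and $0\le\nu'\le2$. Define
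$$\Phi_sq=\exp\Big(s\,\nu\big(L^{-1}\log(R/\|q\|)\big)H\Big)q.$$
This map is linear near the origin. Its differential is
$$e^{s\nu H}\big(I-s\nu'L^{-1}Hqq^\top/\|q\|^2\big).$$
The first factor is a rotation times a scalar in $[e^{-\epsilon},e^\epsilon]$, and the second is within $4\epsilon$ of $I$. Thus $\Phi_s$ is a proper local diffeomorphism, hence a diffeomorphism, with the stated Lipschitz constants. Finally, for $\|q\|\le R$ we have $\|\Phi_sq-q\|\le C\epsilon\|q\|\log(R/\|q\|)\le C\epsilon R$. ∎

### 3.2 The acceleration algorithm and its worst-case error

Write $h_\kappa(\theta,\vartheta)=f(\theta)+\frac\kappa2d_{\mathcal R}^2(\theta,\vartheta)$. Our $\kappa$ is the parameter $\kappa_{cvx}$ of Lin et al. (2020).

**Algorithm $\mathcal A_2$.** Set $\tilde\vartheta_0=\theta_0$ and $\alpha_1=1$, and define $\alpha_{k+1}>0$ by $(1-\alpha_{k+1})/\alpha_{k+1}^2=1/\alpha_k^2$. For $k=1,2,\dots$:

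1. Compute an approximate minimizer $\bar\theta_k$ of $h_{\kappa_k}(\cdot,\theta_{k-1})$ with $f(\bar\theta_k)\le f(\theta_{k-1})$. The parameter $\kappa_k$ is chosen adaptively.
2. Put $\vartheta_k=\mathcal R_{\theta_{k-1}}(\alpha_k\mathcal R_{\theta_{k-1}}^{-1}\tilde\vartheta_{k-1})$, and find $\tilde\theta_k$ with
$$\operatorname{dist}\big(0,\partial h_\kappa(\tilde\theta_k,\vartheta_k)\big)\le\frac{\kappa}{k+1}d_{\mathcal R}(\tilde\theta_k,\vartheta_k).\tag{6}$$
3. Put $\tilde\vartheta_k=\mathcal R_{\theta_{k-1}}(\alpha_k^{-1}\mathcal R_{\theta_{k-1}}^{-1}\tilde\theta_k)$.
4. Let $\theta_k$ be whichever of $\bar\theta_k,\tilde\theta_k$ has the smaller objective value.

We call the algorithm *exact* if $\kappa_0=\kappa$ and both subproblems are solved to global optimality. The adaptation rule then leaves $\kappa_k=\kappa$.

Let $B$ consist of $\theta^*$ and all points produced in the first $N$ iterations. We call the run *admissible* if the following conditions hold.

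- The steps in (6) satisfy $d_{\mathcal R}(\tilde\theta_k,\vartheta_k)\le r$.
- We have $B\subset D$, and every vector retracted at a point $\theta$ lies in $U_\theta$.
- For $\theta,\vartheta\in B$, the set $U_\theta$ contains the closed ball about $\mathcal R_\theta^{-1}\vartheta$ whose radius is twice the $d_{\mathcal R}$-diameter of $B$.

The first two conditions are implicit in the proof of Lin et al. (2020). The third is an additional margin, needed for Lemma 1. The last two are automatic when $D=\mathcal M$ and $U_\theta=T_\theta\mathcal M$.

Write $f^*=f(\theta^*)$ and $d_0=d_{\mathcal R}(\theta^*,\theta_0)$. In the results below, $0<\delta\le\delta_0$ for an absolute constant $\delta_0$.

**Theorem 1.** Let $\mathcal R$ have distortion at most $\delta$, and let $f$ be $\mu$-convex with $\mu\ge0$. Every admissible run of $N\ge1$ iterations satisfies
$$f(\theta_N)-f^*\le C\kappa d_0^2\,\big(N^{-2}+\omega^4\big).$$
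If in addition $\mu\ge C\kappa\omega^2$, then
$$f(\theta_N)-f^*\le\frac{8\kappa d_0^2}{(N+1)^2}.$$

**Theorem 2.** Let $N\ge1$, $\kappa>0$ and $0\le\mu\le c\kappa/N$. There are a dimension $n\le\max\{N,C\}$, a smooth retraction on $D=\mathbb R^n$, a $\mu$-convex function $f$ and a point $\theta_0\ne\theta^*$ with the following properties. The retraction has distortion at most $\delta$ with radius $r\ge cd_0$. The run of exact $\mathcal A_2$ is admissible, and
$$f(\theta_N)-f^*\ge c\,\kappa d_0^2\,\big(N^{-2}+\omega^4\big).$$

Theorem 1 is proved in the Appendix and Theorem 2 in Section 4.

**Corollary 1.** Fix $\delta$, $\kappa$ and $\mu>0$. Let $W$ be the supremum of $N^2(f(\theta_N)-f^*)/(\kappa d_0^2)$ over all $N$ and all runs covered by Theorem 1, in all dimensions.

1. If $\mu\ge C\kappa\omega^2$, then $W\le8$. If $\mu\le c\kappa$, then $W\ge c(\kappa\omega^2/\mu)^2$.
2. If $\mu\ge C\kappa\omega^4$, then an admissible run of $\lceil C\sqrt{\kappa/\mu}\,\rceil$ iterations halves $d_{\mathcal R}(\theta^*,\cdot)$.

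*Proof.* The first part follows from Theorem 1, and from Theorem 2 with $N=\lfloor c\kappa/\mu\rfloor$. For the second, (3) at $\theta^*$ gives $\frac\mu2d_{\mathcal R}^2(\theta^*,\theta_N)\le f(\theta_N)-f^*$. Theorem 1 bounds the right side by $\mu d_0^2/8$. ∎

**Remark 1.** Theorem 2 limits what can be deduced from $K_1,K_2,R_1$. Its retraction is tailored to the objective and varies rapidly with the base point. The theorem makes no claim about a particular retraction used in practice, or about the stronger assumption $r=\infty$.

**Remark 2.** Step 1 does not remove the error floor when $\mu=0$, because the iterates can drift away from the minimizer while the objective decreases. In our example, for $N\ge\omega^{-2}$, the distance from $\theta_N$ to $\theta^*$ has order $\omega^2\sqrt N\,d_0$.

## 4 A worst-case example

We first describe the idea. The iterates circle the minimizer while drifting into new dimensions. The change in the extrapolated point $\tilde\vartheta_k$ is then almost perpendicular to the velocity. Rotating this change slightly towards the velocity adds energy. If the velocity turns through an angle of order $k^{-1/2}$ per iteration, a rotation of order $k^{-1/2}$ cancels the damping $3/k$. Lemma 2 supplies such a rotation once $k$ has order $\omega^{-2}$.

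### 4.1 The trajectory

Given points $X_k$ and vectors $g_k$, define for $k\ge1$
$$Z_{k-1}=X_{k-1}+\frac{X_k+g_k-X_{k-1}}{\alpha_k},\qquad Z_k^\circ=X_{k-1}+\frac{X_k-X_{k-1}}{\alpha_k}.$$
Thus $Z_{k-1}$ is the extrapolated point needed to produce the prox-center $X_k+g_k$. The point $Z_k^\circ$ is what Step 3 would return with the Euclidean retraction.

**Proposition 1.** There is an absolute constant $T_0$ with the following property. For all integers $T_0\le T\le N$, there are distinct nonzero points $X_0,\dots,X_N\in\mathbb R^n$ with $n\le N$, a $(c/N)$-strongly convex function $\hat f:\mathbb R^n\to\mathbb R$ with $\min\hat f=\hat f(0)=0$, and subgradients $g_k\in\partial\hat f(X_k)$, such that:

(a) $\|X_0\|\le C$ and $\hat f(X_N)\ge cT^{-2}$. All $\|g_k\|$ and $\|X_k-X_{k-1}\|$ are at most $1/64$.

(b) $\hat f(X_k)<\hat f(X_{k-1})-\|g_{k-1}\|^2$ for $3\le k\le N$.

(c) $Z_0=X_0$, and $Z_k=Z_k^\circ$ for $1\le k<T$.

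(d) Let $\mathcal C$ be the convex hull of $0,X_0,\dots,X_N$. For $T\le k<N$ there is $r_k\ge1/16$ with $\operatorname{dist}(Z_{k-1},\mathcal C)\ge3r_k$. The vectors $u=Z_k-Z_{k-1}$ and $u'=Z_k^\circ-Z_{k-1}$ are nonzero and satisfy
$$\|u\|\le\frac{Cr_k}{\sqrt T},\qquad\angle(u,u')\le\frac C{\sqrt T},\qquad\Big|\log\frac{\|u'\|}{\|u\|}\Big|\le\frac CT.$$

The proof is in the Appendix.

### 4.2 The retraction

*Proof of Theorem 2.* By scaling the objective, we may take $\kappa=1$. Since $f(\theta_k)$ is nonincreasing, we may assume $N\ge T_0$ after adjusting the constants. Apply Proposition 1 with
$$T=\min\{N,\lceil A\omega^{-2}\rceil\},$$
where $A\ge T_0$ is a large absolute constant.

*Construction.* If $T\le k<N$, then $T\ge A\omega^{-2}$. For small $\delta$, property (d) gives
$$\log(r_k/\|u\|)\ge\log(1/\omega)\ge\tfrac12\log(e/\delta).$$
Since also $\omega^2\le\delta$, Lemma 2 applies with $R=r_k$ and $\epsilon=CA^{-1/2}\delta$. Denote its family by $\Phi^k_s$.

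Let $\mathcal C'$ be the closed $1/16$-neighborhood of $\mathcal C$, and let $B_k$ be the open ball of radius $r_k$ about $Z_{k-1}$. By (d), $\operatorname{dist}(B_k,\mathcal C')\ge r_k$. Choose smooth functions $s_k:\mathbb R^n\to[0,1]$ with $s_k(X_{k-1})=1$. Take their supports to be disjoint, to lie in the interior of $\mathcal C'$, and to contain no other $X_j$. Define
$$\mathcal R_x^{-1}y=\begin{cases}Z_{k-1}+\Phi^k_{s_k(x)}(y-Z_{k-1})-x,&x\in\operatorname{supp}s_k,\\ y-x,&\text{otherwise.}\end{cases}$$
These maps are diffeomorphisms of $\mathbb R^n$ that depend smoothly on $x$. They equal $y-x$ unless $x\in\operatorname{supp}s_k$ and $y\in B_k$ for some $k$. In particular $\mathcal R_xv=x+v$ for $\|v\|\le1/16$, so $\mathcal R$ is a smooth retraction.

*Distortion.* Each $\mathcal R_x^{-1}$ is $(1+C\epsilon)$-bi-Lipschitz and vanishes at $x$. This gives (1) with $K_1,K_2\le1+C\epsilon$. The displacement bound in Lemma 2 also gives
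$$\|\mathcal R_x^{-1}y-(y-x)\|\le C\epsilon\|y-x\|.$$

Put $r=1/64$, and let $d_{\mathcal R}(\theta_1,\vartheta)\le r$. Then $d_{\mathcal R}^2(\cdot,\vartheta)$ is Euclidean near $\theta_1$. If $\|\theta_2-\theta_1\|\le3r$, then (2) is the Euclidean identity with $R_1=1$. Otherwise each term of (2) differs from its Euclidean counterpart by at most $C\epsilon\|\theta_2-\theta_1\|^2$. Hence (2) holds with $R_1=1-C\epsilon$. For large $A$, the distortion is at most $\delta$.

*The objective.* Put $f=\hat f+\Lambda\operatorname{dist}(\cdot,\mathcal C')$ and $\theta^*=0$. Inequality (3) follows from Euclidean strong convexity unless $\theta_1\in\operatorname{supp}s_k$ and $\theta_2\in B_k$. In that case its right side is bounded independently of $\Lambda$, and its left side is at least $\Lambda/16$. So (3) holds for large $\Lambda$.

For $x\in\operatorname{supp}s_k$, the segment from $x$ to $0$ lies in $\mathcal C'$. All retraction curves to $\theta^*$ are therefore straight, and (4) holds.

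*The run.* Suppose that $x$ is the Euclidean proximal point of $y$ and that $\|x-y\|\le r$. Add (3), with $v=y-x$, to one half of (2). The linear terms cancel, which shows that $x$ is the unique minimizer of $h_1(\cdot,y)$.

Start at $\theta_0=X_0$, and assume inductively that $\theta_{k-1}=X_{k-1}$ and $\tilde\vartheta_{k-1}=Z_{k-1}$. Each $\Phi_s^k$ fixes the origin, so (a) gives $\vartheta_k=X_k+g_k$. Since $g_k\in\partial f(X_k)$, we obtain $\tilde\theta_k=X_k$. If $k<N$, Step 3 returns $Z_k$. This follows from (c) when $k<T$, and from $\Phi_1^ku=u'$ when $k\ge T$.

For $k=1,2$ we have $\vartheta_k=\theta_{k-1}$, so $\bar\theta_k=\tilde\theta_k$. For $k\ge3$, the Euclidean proximal point of $X_{k-1}$ lies within $\|g_{k-1}\|\le r$ of $X_{k-1}$, and so equals $\bar\theta_k$. By convexity and (b),
$$f(\bar\theta_k)\ge f(X_{k-1})-\|g_{k-1}\|^2>f(X_k).$$
Thus $\theta_k=X_k$, and the run is admissible. Finally, $d_0=\|X_0\|\le C$ and $f(\theta_N)-f^*\ge cT^{-2}\ge c(N^{-2}+\omega^4)$. ∎

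## 5 Conclusion and Discussion

For admissible runs at small distortion, the strong convexity required for the accelerated rate of $\mathcal A_2$ can be reduced from order $\kappa\delta$ to order $\kappa\delta^2\log^2(1/\delta)$. No further reduction holds uniformly over retractions and dimensions. For convex objectives, the worst-case error levels off at order $\kappa d_0^2\delta^4\log^4(1/\delta)$.

Better guarantees for this algorithm must use more information. We have not determined the threshold in fixed dimension, when (2) holds for all triples of points, or when the dependence of the retraction on its base point is controlled.

## 6 Appendix

The recursion for $\alpha_k$ gives
$$\frac1{\alpha_k}-\frac1{\alpha_{k-1}}=\frac{\alpha_{k-1}}{\alpha_{k-1}+\alpha_k}\in\Big[\frac12,1\Big].\tag{7}$$
In particular $\alpha_k\le2/(k+1)$, and the difference in (7) equals $\frac12+O(1/k)$.

### 6.1 Proof of Theorem 1

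Take $\kappa=1$ and fix $k$. Put
$$\Delta_k=f(\theta_k)-f^*,\qquad z_k=d_{\mathcal R}(\theta^*,\tilde\vartheta_k),\qquad s=\|\mathcal R_{\theta^*}^{-1}\tilde\vartheta_k-\mathcal R_{\theta^*}^{-1}\tilde\vartheta_{k-1}\|,$$
and let $y=\mathcal R_{\theta_{k-1}}(\alpha_k\mathcal R_{\theta_{k-1}}^{-1}\theta^*)$.

*The subgradient.* Let $u=\mathcal R_{\tilde\theta_k}^{-1}\vartheta_k$ and $u'=-\frac12\nabla d_{\mathcal R}^2(\tilde\theta_k,\vartheta_k)$. For $\|q\|=\|u\|$, apply (1) and (2) with $\theta_2=\mathcal R_{\tilde\theta_k}q$. This gives
$$K_1^2\|q-u\|^2\ge\|u\|^2-2\langle u',q\rangle+R_1\|q\|^2.$$
Hence $\langle u-u',q\rangle\le C\delta\|u\|^2$ for all such $q$, and so $\|u-u'\|\le C\delta\|u\|$. (If $u=0$, then also $u'=0$.) By (6), there is $v\in\partial f(\tilde\theta_k)$ with
$$\|v-u\|\le\Big(C\delta+\frac1{k+1}\Big)\|u\|.\tag{8}$$

*Changing the tangent space.* Write
$$[a,b;o]_\theta=\langle\mathcal R_\theta^{-1}a-\mathcal R_\theta^{-1}o,\ \mathcal R_\theta^{-1}b-\mathcal R_\theta^{-1}o\rangle.$$
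In the chart $\mathcal R_{\theta_{k-1}}^{-1}$, the triple $(\vartheta_k,y,\tilde\theta_k)$ is exactly $\alpha_k$ times the triple $(\tilde\vartheta_{k-1},\theta^*,\tilde\vartheta_k)$. Therefore
$$[\vartheta_k,y;\tilde\theta_k]_{\theta_{k-1}}=\alpha_k^2\,[\tilde\vartheta_{k-1},\theta^*;\tilde\vartheta_k]_{\theta_{k-1}},\tag{9}$$
and by (1),
$$\|u\|=(1+O(\delta))\alpha_ks,\qquad d_{\mathcal R}(\tilde\theta_k,y)=(1+O(\delta))\alpha_kz_k.$$

Every transition between two charts is $K_1K_2$-bi-Lipschitz. After centering at the third point of a bracket, admissibility lets us apply Lemma 1. We change the base point to $\tilde\theta_k$ on the left of (9), and to $\theta^*$ on the right. The total error is at most $C\delta\alpha_k^2\Omega(s,z_k)$. The new brackets are
$$[\vartheta_k,y;\tilde\theta_k]_{\tilde\theta_k}=\langle u,\mathcal R_{\tilde\theta_k}^{-1}y\rangle,\qquad[\tilde\vartheta_{k-1},\theta^*;\tilde\vartheta_k]_{\theta^*}=\tfrac12(s^2+z_k^2-z_{k-1}^2).$$
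Together with (8), this yields
$$\alpha_k^{-2}\langle v,\mathcal R_{\tilde\theta_k}^{-1}y\rangle\ge\tfrac12(s^2+z_k^2-z_{k-1}^2)-\frac{sz_k}{k+1}-C\delta\,\Omega(s,z_k).\tag{10}$$

*Absorbing the errors.* Considering the cases $s\le\delta z$, $\delta z\le s\le z$ and $s\ge z$ shows that
$$\delta\,\Omega(s,z)\le\omega^2z^2+\omega sz+\delta s^2.$$
For small $\delta$ and an absolute constant $C_1$, it follows that
$$C\delta\,\Omega(s,z_k)\le\frac{s^2}6+\frac{C_1\omega^2z_k^2}2,\qquad\frac{sz_k}{k+1}\le\frac{s^2}3+\frac{3z_k^2}{4(k+1)^2}.$$
By (3), (4) and $f(\theta_k)\le f(\tilde\theta_k)$,
$$\Delta_k\le(1-\alpha_k)\Delta_{k-1}-\langle v,\mathcal R_{\tilde\theta_k}^{-1}y\rangle-\frac\mu4\alpha_k^2z_k^2.$$
Put $E_0=d_0^2/2$, and $E_k=\Delta_k/\alpha_k^2+z_k^2/2$ for $k\ge1$. Substituting (10), we obtain
$$\frac{\Delta_k}{\alpha_k^2}+\frac12\Big(1+\frac\mu2-C_1\omega^2-\frac3{2(k+1)^2}\Big)z_k^2\le E_{k-1}.\tag{11}$$

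Let $q_k=(1-(k+1)^{-2})^2$. Then $\frac12\le q_k\le1-\frac32(k+1)^{-2}$ and $\prod_{k\ge1}q_k=\frac14$.

If $\mu\ge2C_1\omega^2$, then (11) gives $q_kE_k\le E_{k-1}$. Hence $\Delta_N\le2\alpha_N^2d_0^2\le8d_0^2/(N+1)^2$.

For any $\mu\ge0$, it gives $(1-2C_1\omega^2)q_kE_k\le E_{k-1}$. Hence $\Delta_N\le Cd_0^2/N^2$ for $N\le\omega^{-2}$. For larger $N$, monotonicity gives $\Delta_N\le\Delta_{\lfloor\omega^{-2}\rfloor}\le Cd_0^2\omega^4$. ∎

### 6.2 Proof of Proposition 1

We choose a large constant $M$, then a much larger integer $m$, and put $T_0=3m$. In this proof, constants in $O(\cdot)$ and $\asymp$ are independent of $M,m,T,N$. A term $o(1)$ tends to zero as $m\to\infty$, uniformly in time and in $T,N$. Constants $C_m$ may depend on $m$.

Let $\beta_1=0$ and $\beta_k=\alpha_k(1/\alpha_{k-1}-1)$ for $k\ge2$. By (7), $1-\beta_k=\frac32\alpha_k+O(k^{-2})$ and $1/\alpha_k=k/2+O(\log k)$. The piecewise linear interpolant of $\beta_k$ therefore satisfies
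$$1-\beta(t)=3/t+O(t^{-3/2}),\qquad\dot\beta(t)=O(t^{-2}).$$

**Step 1: the curve.** Fix $\psi\in C_c^\infty((0,1))$ with $\|\psi'\|_{L^2}=1$, and let $\gamma(\tau)=\psi(\cdot-\tau)\in L^2(\mathbb R)$. The curve $\gamma$ and its derivatives have constant norms, and $\|\gamma'\|=1$. Moreover, $\gamma^{(i)}(\tau)\perp\gamma^{(j)}(\tau')$ whenever $|\tau-\tau'|\ge1$.

Let $\eta=m^{-1/2}$, with $m$ so large that $7M\eta\le1$. Let $\chi(t)=\chi_0(t/T)$, where $\chi_0$ is a fixed smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $t\in[m-2,N]$ define
$$\varepsilon=\frac1{\sqrt t}+\eta\frac{\sqrt{tT}}{t+T}+\eta\frac tN,\qquad h=\sqrt{\varepsilon/t},\qquad\lambda=\frac1{th},$$
$$p=2\chi+M\varepsilon,\qquad a=3\chi+(1-\chi)M\varepsilon,\qquad b=\chi\beta+(1-\chi)(1-M\varepsilon/t).$$
Define $w$ and $\tau$ by $t\dot w=-pw$ and $\dot\tau=h$, with $w(m)=m^{-2}$ and $\tau(m)=0$. The curve is
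$$x(t)=\rho(t)\gamma(\tau(t)),\qquad\rho=\sqrt w/h.$$
Up to small errors, $w$ is its squared speed, $b$ is its momentum coefficient and $a/t$ is its damping.

We have $\int_m^N\varepsilon\,dt/t\le(3+\pi)\eta$. It follows that on $[m,N]$,
$$h\le\lambda,\qquad\lambda^2\le t^{-1/2}\le\varepsilon\le3\eta,\qquad e^{-1}\min\{t,2T\}^{-2}\le w\le m^{-2}.\tag{12}$$
Also $M\varepsilon\le1$, $1-b=a/t+O(\varepsilon/t)$ and $\dot b=O(t^{-2})$.

For $j\le3$, the $j$th derivative of each of $\varepsilon,h,w,\rho$ is $O(t^{-j})$ times the function itself. Consequently
$$x^{(j)}=\rho h^j\big(\gamma^{(j)}(\tau)+O(\lambda)\big),\qquad j\le3.\tag{13}$$
Call two times *close* if their $\tau$-values differ by at most $2$. Since $d\log t=\lambda\,d\tau$, the quantities $t,h,w,\rho$ change by a factor $1+o(1)$ between close times.

**Step 2: gradients and values.** For $t\in[m,N]$ put
$$G(t)=b(t)\big(x(t-1)-x(t-2)\big)-\big(x(t)-x(t-1)\big).$$
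Taylor's formula and (13) give
$$G=-\ddot x-\frac at\dot x+O\Big(\frac{\varepsilon\sqrt w}t\Big),\qquad\|G\|\asymp\sqrt w\,h,\qquad\dot G=\sqrt w\,h^2\big(-\gamma'''(\tau)+O(\lambda)\big),\tag{14}$$
where the last identity holds almost everywhere. We have $\|x\|^2=\|\gamma\|^2\rho^2$ and $\|\dot x\|^2=w+\|\gamma\|^2\dot\rho^2$. Since $\rho^2/t^2=\lambda^2w\le\varepsilon w$, it follows that
$$\langle G,\dot x\rangle=-\frac wt\Big(a-\frac p2+O(\varepsilon)\Big),\qquad\langle G,x\rangle=w\big(1+O(\varepsilon)\big).\tag{15}$$
Let $C_0$ bound both implied constants.

Define $F$ by $\dot F=\langle G,\dot x\rangle$ and $F(N)=w(N)/2$. The ratio $Q=F/w$ satisfies $Q(N)=\frac12$ and
$$|t\dot Q-pQ+a-p/2|\le C_0\varepsilon.$$
Put $C_2=C_0+1$. Using $p\le3$ and $|t\dot\varepsilon|\le\varepsilon$, we obtain the following for large $M$.

- If $Q=\frac14$, then $t\dot Q\le(C_0-M/4)\varepsilon<0$.
- If $Q=\frac34$ and $t\ge2T$, then $t\dot Q\ge(M/4-C_0)\varepsilon>0$.
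- If $Q+C_2\varepsilon=1$, then $t\frac d{dt}(Q+C_2\varepsilon)\ge(M/2-4C_2-C_0)\varepsilon>0$.

Moving backwards from $N$, none of these barriers can be reached. Thus $\frac14<Q<1-C_2\varepsilon$ everywhere, and $Q<\frac34$ for $t\ge2T$. With $S=\langle G,x\rangle-F$, we conclude that
$$w/4\le F\le w,\qquad S\ge\varepsilon w,\qquad S\ge w/5\ \text{ for }t\ge2T.\tag{16}$$
Since $a-p/2\ge M\varepsilon/2$, we also have
$$-\dot F\ge(M/2-C_0)\,wh^2.\tag{17}$$

**Step 3: convexity along the curve.** Put
$$I(s,t)=F(t)-F(s)-\langle G(s),x(t)-x(s)\rangle.$$
If $s,t$ are not close, then $G(s)\perp x(t)$, and so
$$I(s,t)=F(t)+S(s).\tag{18}$$
If they are close, let $\sigma=\tau(t)-\tau(s)$. By (13) and (14),
$$\begin{aligned}I(s,t)&=\int_s^t\!\!\int_s^{t_1}\langle\dot G(t_2),\dot x(t_1)\rangle\,dt_2\,dt_1\\&=w(s)\Big(\int_0^\sigma\!\!\int_0^{\tau_1}\langle-\gamma'''(\tau_2),\gamma'(\tau_1)\rangle\,d\tau_2\,d\tau_1+o(1)\sigma^2\Big).\end{aligned}$$
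Because $\gamma'\perp\gamma''$, the double integral equals $\langle\gamma''(0),\gamma(\sigma)-\gamma(0)\rangle$. Integration by parts in $L^2(\mathbb R)$ turns this into $\frac12\|\gamma'(\sigma)-\gamma'(0)\|^2$. This quantity is positive for $\sigma\ne0$ and is asymptotic to $\frac12\|\gamma''\|^2\sigma^2$ at zero. Hence, for close times,
$$I(s,t)\ge c\,w(s)\sigma^2.\tag{19}$$

**Step 4: starting from rest.** Adjoin a unit vector $\mathbf e$ orthogonal to $L^2(\mathbb R)$. For $m-1\le k\le N$ define
$$X_k=x(k)+\xi_k\mathbf e,\qquad\xi_k=-m^{1/4}\alpha_k^2/\alpha_m^2.$$
Then $\xi_k=(1-\alpha_k)\xi_{k-1}$, which implies $\xi_k-\xi_{k-1}=\beta_k(\xi_{k-1}-\xi_{k-2})$ for $k>m$. For $k>m$ put $g_k=G(k)$ and $f_k=F(k)$. We add an index $*$ for the minimizer, with $X_*=g_*=0$ and $f_*=\xi_*=0$.

Let $d=X_m-X_{m-1}$. Its $\mathbf e$-component is $(2+o(1))m^{-3/4}$, and the rest has norm $O(1/m)$. We place the initial points on the line through $X_m$ in direction $d$.

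Choose numbers $2>c_0>c_1>\dots>c_m>1$, depending only on $m$. Put $V_0=0$, and for $1\le k\le m$ put
$$V_k=\beta_kV_{k-1}+c_k,\qquad X_k-X_{k-1}=\frac{V_k}{V_m}d.$$
For $0\le k\le m$ put $g_k=-c_kd/V_m$. We have $V_k\le2k$. Products of the $\beta_k$ over $m/2\le k\le m$ are bounded below, so $V_m\asymp m$. Hence $\Gamma=\|d\|/V_m\asymp m^{-7/4}$. Set
$$f_m=F(m)+\tfrac14\Gamma\|d\|,\qquad f_{k-1}=f_k+\tfrac12(c_{k-1}+c_k)V_k\Gamma^2\quad(1\le k\le m).$$
If all $c_k$ were equal to one, we would have $V_k>1$ for $k\ge3$. We may therefore take the $c_k$ so close to one that
$$f_{k-1}-f_k>\|g_{k-1}\|^2,\qquad3\le k\le m.\tag{20}$$

Write $I_{ij}=f_j-f_i-\langle g_i,X_j-X_i\rangle$. We claim that
$$I_{ij}\ge1/C_m\quad\text{if }i\ne j\text{ and at least one of }i,j\text{ lies in }\{0,\dots,m\}.\tag{21}$$
If both do, this follows from the strict monotonicity of the slopes $c_k$.

Now let $k\le m$, and let $j>m$ or $j=*$. Put $\varrho_j=\min\{1,(j-m)/m\}$ and $\varrho_*=1$. By (7), $\xi_j-\xi_m\asymp m^{1/4}\varrho_j$. Also $\xi_j-\xi_m\ge\xi_{m+1}-\xi_m=(1+o(1))\|d\|$. With $x(*)=0$, we have
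$$|\langle d,x(j)-x(m)\rangle|=O(m^{-1/4}\varrho_j)\|d\|,\qquad|F(m)-f_j|=O(m^{-2}\varrho_j).$$
For $j\le2m$ these bounds follow from $\|\dot x\|=O(1/m)$ and $\dot F=O(m^{-3})$. For the other $j$ they follow from (16), from $\|x(m)\|=O(1)$, and from $x(j)\perp d$.

Since $m^{-2}=o(\Gamma m^{1/4})$ and $I_{km}\ge0$,
$$\begin{aligned}f_k+\langle g_k,X_j-X_k\rangle&\le f_m+\langle g_k,X_j-X_m\rangle\\&\le f_j+\tfrac14\Gamma\|d\|-(1-o(1))\Gamma(\xi_j-\xi_m)\\&\le f_j-\tfrac12\Gamma\|d\|.\end{aligned}$$
For the reverse pair, note that $g_j\perp\mathbf e$, and that $\|g_j\|=O(\Gamma)$ by (12) and (14). Hence $\langle g_j,d\rangle=o(\Gamma\|d\|)$. Using $I(j,m)\ge0$, or $F(m)\ge0$ if $j=*$, we get
$$f_j+\langle g_j,X_k-X_j\rangle\le F(m)+o(\Gamma)\|X_k-X_m\|\le f_k-\tfrac14\Gamma\|d\|.$$
The last step uses $f_k\ge f_m+\Gamma\|X_k-X_m\|$. This proves (21).

**Step 5: the function.** Let $\mu=c_*/N$, where $c_*>0$ is small and depends only on $m$. We show that
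$$I_{ij}\ge\frac\mu2\|X_j-X_i\|^2\qquad\text{for all }i,j.\tag{22}$$
The definition of $\varepsilon$ gives $h^2\ge\eta/N$ everywhere, and $\varepsilon h^2\ge\eta^2/(9N)$ for $t\le2T$. For $k>m$, (12) gives $\|X_k\|^2\le C_mw/h^2$. By (16), a sufficiently small $c_*$ therefore ensures
$$\mu\|X_k\|^2\le\min\{F(k),S(k)\},\qquad k>m.$$
This proves (22) for pairs formed by $*$ and an index above $m$. With (18), it also proves (22) for pairs $i,j>m$ that are not close.

For close $i,j>m$, put $\sigma=\tau(j)-\tau(i)$. Since $|j-i|=O(|\sigma|/h)$,
$$\|X_j-X_i\|^2\le C\rho^2\sigma^2+C_mi^{-6}(j-i)^2\le C_mw\sigma^2/h^2.$$
So (22) follows from (19). The remaining pairs are covered by (21), because $\mu\|X_i\|^2\le C_mc_*$ for every $i$.

Define
$$\hat f(y)=\max_{i\in\{*,0,\dots,N\}}\Big\{f_i+\langle g_i,y-X_i\rangle+\frac\mu2\|y-X_i\|^2\Big\}$$
on the span of $\mathbf e,x(m-1),\dots,x(N)$, which has dimension at most $N$. This function is $\mu$-strongly convex. By (22), $\hat f(X_i)=f_i$ and $g_i\in\partial\hat f(X_i)$. The points $X_k$ are distinct and nonzero because their $\mathbf e$-components are negative and strictly increasing.

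**Step 6: properties (a)–(d).** We have
$$\|X_0\|=O(m^{1/4}),\qquad\|g_k\|=O(m^{-7/4}),\qquad\|X_k-X_{k-1}\|=O(m^{-3/4}),$$
and $f_N=w(N)/2\ge cT^{-2}$. This gives (a) once $m$ is fixed.

Property (b) is (20) for $k\le m$. For $k=m+1$, it follows from $f_m-f_{m+1}\ge\frac14V_m\Gamma^2>4\Gamma^2$. For $k>m+1$, it follows from (14) and (17) when $M$ is large.

By construction, $X_1+g_1=X_0$, and $X_k+g_k=X_{k-1}+\beta_k(X_{k-1}-X_{k-2})$ for $2\le k\le T$. This is (c).

For (d), let $T\le k<N$ and $\ell=k\sqrt{w(k)}/2$. By (12), $\ell\ge1/4$. Put $r_k=\ell/4$. The $\mathbf e$-component of $Z_{k-1}$ vanishes, and (13) gives
$$Z_{k-1}=\ell\big(\gamma'(\tau(k))+o(1)\big).$$
The unit vector $\gamma'(\tau(k))$ has inner product $O(\rho(k))=o(\ell)$ with $X_j$ when $j$ is close to $k$. It is orthogonal to all other $X_j$, including the initial points, since $k\ge3m$. Hence $\operatorname{dist}(Z_{k-1},\mathcal C)\ge(1-o(1))\ell\ge3r_k$.

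Finally,
$$u'=-\frac{G(k)}{\alpha_k},\qquad u-u'=\frac{b(k+1)-\beta_{k+1}}{\alpha_{k+1}}\big(x(k)-x(k-1)\big),$$
and the last scalar factor is $O(1)$. By (13)–(15),
$$\|u'\|\asymp\ell h\asymp\sqrt w/\lambda,\qquad\|u-u'\|=O(\sqrt w),\qquad\langle u',u-u'\rangle=O(w).$$
Thus $\angle(u,u')=O(\lambda)$ and $\|u\|^2=(1+O(\lambda^2))\|u'\|^2$. For $k\ge T$ we have $h^2\le1/T$ and $\lambda^2=1/(k\varepsilon)\le2/(\eta T)$. Fixing $m$ proves (d). ∎
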